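# A Short Proof of the Consistency of Mestre's Estimators of Covariance Eigenvalues and Eigenvectors

Claude

*Autonomous unpublished manuscript*

*Abstract*—The estimation of the eigenvalues and eigenprojections of a covariance matrix from a sample of size proportional to the dimension is revisited. Mestre's estimators are strongly consistent in this regime under a splitting condition. A short proof of this theorem is given that quotes no result of random matrix theory. One induction over the observations both locates the sample eigenvalues and approximates the resolvent at real points. Consistency then follows from Cauchy's formula on a circle. The proof covers non-Gaussian observations, all aspect ratios, and all multiplicities, including those that do not grow with the dimension.

*Index Terms*—Eigenvalues, eigenvectors, exact separation, G-estimation, rank-one updates, sample covariance matrix.

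## I. INTRODUCTION

Subspace methods in signal processing and statistics rely on the spectral decomposition of a covariance matrix that must be learned from data. When the dimension $M$ is comparable to the sample size $N$, the sample eigenvalues and eigenvectors have a bias that does not vanish.

To fix notation, write the true and the sample covariance matrices as

$$R=\sum_{r=1}^{\bar M}\gamma_rE_rE_r^H,\qquad \hat R=\sum_{k=1}^M\lambda_k\hat e_k\hat e_k^H .$$

Here $0<\gamma_1<\dots<\gamma_{\bar M}$, the matrix $E_r$ has $K_r$ orthonormal columns, and $\lambda_1\le\dots\le\lambda_M$. The sample indices that correspond to $\gamma_m$ form the set

$$\mathcal K_m=\{k:\ K_1+\dots+K_{m-1}<k\le K_1+\dots+K_m\}.$$

*Problem statement:* Given $\hat R$, the multiplicities, and deterministic vectors $s_1,s_2$, estimate $\gamma_m$ and $\eta_m=s_1^HE_mE_m^Hs_2$ with an error that vanishes almost surely as $M/N\to c\in(0,\infty)$.

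Mestre solved this problem in closed form [1, Theorem 3]. His proof changes variables in a Cauchy integral, using the implicitly defined solution of the Marčenko–Pastur equation. It requires:

- deterministic equivalents for the resolvent;
- the boundary behavior of the implicit solution [2], [3], and a treatment of its unbounded derivative at the spectral edges;
- the two theorems of Bai and Silverstein on the absence of outliers and on exact separation [4], [5].

The later presentations and extensions that we know, such as [6]–[9], keep this change of variables and rely on [4], [5]. Moreover, the error bound in [1, Appendix III] is $M/K_m$ times a quantity shown only to tend to zero. It therefore does not settle the eigenvalue estimator when $K_m=o(M)$, although that case is part of the theorem.

The proof given here uses none of the three ingredients. We pass from $R$ to a multiple of $\hat R$ one observation at a time, and check that no eigenvalue crosses a given real point. The splitting condition says exactly that a solution of $y'=y^2$ stays finite until this process ends. We then use only an explicit rational map, on a circle that avoids the spectral edges. Small multiplicities are handled by Vieta's formula. The probabilistic estimates come from two classical inequalities for scalar sums, stated in Appendix II.

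Several ideas are borrowed. The contour representation of the estimators is Mestre's. The rational map, and the device of adding observations one at a time, go back to Marčenko and Pastur [10]. Rank-one updates with a resolvent potential were developed in [11] and [12]. The closest work to our induction is that of Chafaï and Tikhomirov [13], who obtained the extreme eigenvalues for $R=I$ in this way and asked whether the method extends to other covariances. The resolvent is treated as a martingale along a characteristic in [14], and its high moments are used to locate spectra in [15]. Our use of Vieta's formula is the computation behind Boole's identity [16], and it leads to a quantity close to the spike estimator of Bai and Ding [17].

Section II gives the assumptions and the one probabilistic proposition that is needed. Section III states the theorem, Section IV proves it, and Section V concludes. The proposition is proved in the appendices.

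## II. PRELIMINARIES

Dependence on $M$ is suppressed, and scalars stand for multiples of the identity. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For complex $w$, let $d(w)=\min_r|\gamma_r-w|$ and

$$\kappa(w)=1-\frac1N\sum_r\frac{K_r\gamma_r}{\gamma_r-w},\qquad \Phi(w)=w\kappa(w),\qquad \Psi(w)=\frac1N\sum_r\frac{K_r\gamma_r^2}{|\gamma_r-w|^2}.\tag{1}$$

Since $w\gamma/(\gamma-w)=\gamma^2/(\gamma-w)-\gamma$, we have

$$\operatorname{Im}\Phi(w)=(1-\Psi(w))\operatorname{Im}w,\qquad \Phi'(f)=1-\Psi(f)\quad(f\text{ real}).\tag{2}$$

The assumptions are those of [1].

**(As1)** $\sup_M\|R\|<\infty$.

**(As2)** $\sup_M(\|s_1\|+\|s_2\|)<\infty$.

**(As3)** $\hat R=R^{1/2}UU^HR^{1/2}$, where $U$ is $M\times N$. The entries of $\sqrt N\,U$ are i.i.d. and absolutely continuous. Their real and imaginary parts are i.i.d., with mean zero, variance $1/2$, and bounded eighth moment.

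**(As4)** There is $\epsilon_0\in(0,1)$, independent of $M$, such that each of the gaps $(\gamma_{m-1},\gamma_m)$ and $(\gamma_m,\gamma_{m+1})$ that exists contains a point where $\Psi\le1-\epsilon_0$.

In [1], (As4) is written $\inf_M\{N/M-\xi_M(m)\}>0$, where $\xi_M(m)$ is the larger of the minima of $(N/M)\Psi$ over these gaps.

*Remark 1:* The values $\gamma_r$ carry no index $M$ in [1]. We allow them to depend on $M$, with the standing convention that the other eigenvalues do not merge with $\gamma_m$:

$$\inf_M\ \min_{r\ne m}|\gamma_r/\gamma_m-1|>0.\tag{3}$$

This is automatic if the distinct eigenvalues are fixed, whatever their multiplicities. It follows from (As4) if $K_m/M$ is bounded below. It is also used tacitly in [1], since [4] and [5] concern gaps of fixed width. Remark 2 shows that the theorem is false if merging is allowed.

Call a real number $f\ne0$ *$\epsilon$-admissible* if

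$$\Psi(f)\le1-\epsilon,\qquad\kappa(f)\ge\epsilon,\qquad d(f)\ge\epsilon.$$

For $f>0$ the second condition follows from the first. Indeed, each ratio $\gamma_r/(\gamma_r-f)$ then lies outside $[0,1]$ and is less than its square. For an $M\times M$ matrix $S$, put

$$\Delta_S(w)=\operatorname{tr}S\big[\kappa(w)(\Phi(w)-\hat R)^{-1}-(w-R)^{-1}\big].\tag{4}$$

**Proposition 1:** Assume (As3). Fix $f\ne0$, $\epsilon>0$, and a deterministic sequence of matrices $S$ with bounded trace norm. With probability one, as $M\to\infty$ through the indices for which $f$ is $\epsilon$-admissible:

(a) eventually $\hat R-\Phi(f)$ is invertible and has the same number of negative eigenvalues as $R-f$;

(b) $\Delta_S(f)\to0$.

*Proof:* See Appendix I.

Part (a) is a form of exact separation [4], [5], and part (b) is a real-axis form of the usual deterministic equivalent [1, Theorem 1]. Our contribution here is their short joint proof.

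We also need the sample analogue of $\kappa$,

$$\hat\kappa(z)=1-\frac1N\sum_{k:\lambda_k>0}\frac{\lambda_k}{\lambda_k-z}.$$

By absolute continuity, $\hat R$ almost surely has $\min(M,N)$ positive eigenvalues, all simple. On the real axis, $\hat\kappa$ decreases from $1$ to $-\infty$ before its first pole, and from $+\infty$ to $-\infty$ between consecutive poles. Hence it has exactly one zero $\mu_k$ in the interval that ends at the pole $\lambda_k$, and

$$\hat\kappa\le0\quad\text{on }[\mu_k,\lambda_k).\tag{5}$$

Set $\mu_k=0$ when $\lambda_k=0$. If $M\ge N$, then $\hat\kappa(0)=0$, so $\mu_1=\dots=\mu_{M-N+1}=0$, as in [1]. Comparing zeros, poles, and the value at infinity gives

$$\hat\kappa(z)=\prod_{k=1}^M\frac{z-\mu_k}{z-\lambda_k}.\tag{6}$$

## III. MAIN RESULT

**Theorem 1 (Mestre [1, Theorem 3]):** Define

$$\hat\gamma_m=\frac N{K_m}\sum_{k\in\mathcal K_m}(\lambda_k-\mu_k),\qquad\hat\eta_m=\sum_{k=1}^M\theta_m(k)\,s_1^H\hat e_k\hat e_k^Hs_2,$$

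where, reading $0/0$ as $0$,

$$\theta_m(k)=\begin{cases}\displaystyle1+\sum_{r\notin\mathcal K_m}\Big(\frac{\lambda_r}{\lambda_k-\lambda_r}-\frac{\mu_r}{\lambda_k-\mu_r}\Big),&k\in\mathcal K_m,\\[3mm]\displaystyle-\sum_{r\in\mathcal K_m}\Big(\frac{\lambda_r}{\lambda_k-\lambda_r}-\frac{\mu_r}{\lambda_k-\mu_r}\Big),&k\notin\mathcal K_m.\end{cases}$$

Under (As1)–(As4), with convention (3), $\hat\gamma_m-\gamma_m\to0$ and $\hat\eta_m-\eta_m\to0$ almost surely as $M,N\to\infty$ with $M/N\to c\in(0,\infty)$.

*Proof:* See Section IV.

No condition is placed on the multiplicities or on $\bar M$, and the spectral distribution of $R$ need not converge.

*Remark 2:* Convention (3) cannot be dropped. Take Gaussian observations, $N=M$, and $t=1+4/\sqrt N$. Let $R=\operatorname{diag}(1,\dots,1,3,3t)$, and obtain $R'$ by exchanging the last two entries. At the midpoint of $(3,3t)$ we have $\Psi\to3/4$, so (As4) holds for $\gamma_m=3t$ once $M$ is large. If $s_1=s_2$ is the last coordinate vector, then $\eta_m=1$ under $R$ and $\eta_m=0$ under $R'$. The Kullback–Leibler divergence between the two laws of the sample is $N(t+t^{-1}-2)\le16$. An estimator consistent under both would force this divergence to infinity, so none exists. We make no claim about $\hat\gamma_m$ when (3) fails.

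## IV. PROOF OF THEOREM 1

Dividing $R$ by $\gamma_m$ divides $\hat\gamma_m$ by $\gamma_m$. It does not affect $\hat\eta_m$, $\eta_m$, (As2)–(As4), or (3). We therefore take $\gamma_m=1$ and make no further use of (As1), which only converts the relative error of $\hat\gamma_m$ into an absolute one.

Fix an outcome for which the positive sample eigenvalues are as described in Section II, and for which Proposition 1 holds for all rational $f,\epsilon$ with both $S=I/N$ and $S=s_2s_1^H$. Such outcomes have probability one, and the rest of the proof is deterministic. It suffices to show that every sequence of indices has a subsequence along which both errors vanish. We thus pass to subsequences freely and take $M$ large.

Note that $|\gamma_r/(\gamma_r-w)|\le1+|w|/d(w)$. So wherever $w$ is bounded and $d(w)$ is bounded below, the functions in (1) and their first derivatives are bounded uniformly in $M$. We call this the *Lipschitz bound*.

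### A. Two Admissible Points

Move each point provided by (As4) a fraction $t$ of the way to the midpoint of its gap. Its distance $\ell$ to any eigenvalue becomes at least $(1-t)\ell+tg/2$, where the gap length $g$ is bounded below by (3). For a small fixed $t$, we obtain points $f_-<1<f_+$ at which $\Psi\le1-\epsilon_0/2$ and $d$ is bounded below. Two cases call for a large constant $L$ instead.

- If $m=\bar M$ or $f_+>L$, take $f_+=L$. Then $\Psi(L)\le1-\epsilon_0/2+(M/N)(L-1)^{-2}$.
- If $m=1$, take $f_-=-L$. We have $(M-K_1)/N\le1-\epsilon_0$, because on $(\gamma_1,\gamma_2)$ each term of $\Psi$ with $r\ge2$ exceeds $K_r/N$. Hence $\Psi(-L)\le1-\kappa(-L)\le1-\epsilon_0+(M/N)(1+L)^{-1}$.

In all cases $f_\pm$ are bounded, bounded away from zero, and admissible with a fixed constant. Pass to a subsequence along which they converge. By the Lipschitz bound, we may replace them by fixed rationals and choose a rational $\epsilon>0$ such that:

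(∗) Every real point within $\epsilon$ of $f_-$ or $f_+$ is $\epsilon$-admissible, and $1$ is the only eigenvalue of $R$ in $[f_-,f_+]$.

### B. The Contour

Let $x_\pm=\Phi(f_\pm)$, so that $|x_\pm|\ge\epsilon|f_\pm|$. Apply Proposition 1(a) at both ends of each interval $[f_\pm-\epsilon,f_\pm+\epsilon]$, on which $\Phi'\ge\epsilon$. The two ends give the same count, so no $\lambda_k$ is within $\epsilon^2$ of $x_\pm$. The values of the counts show that $x_-<x_+$ and

$$\lambda_k\in(x_-,x_+)\iff k\in\mathcal K_m.\tag{7}$$

Let $\mathcal C$ be the counterclockwise circle with diameter $[f_-,f_+]$. If $w\in\mathcal C$ has real part $(1-t)f_-+tf_+$, then

$$|\gamma-w|^2=(1-t)(\gamma-f_-)^2+t(\gamma-f_+)^2\qquad(\gamma\in\mathbb R).$$

Thus $d\ge\epsilon$ on $\mathcal C$, and convexity of $1/x$ gives $\Psi\le1-\epsilon$ on $\mathcal C$. By (2), the curve $\Gamma=\Phi(\mathcal C)$ runs from $x_+$ to $x_-$ in the upper half-plane and returns in the lower one. It winds once around the points of $(x_-,x_+)$ and does not wind around real points outside $[x_-,x_+]$.

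For $w\in\mathcal C$, the distance from $\Phi(w)$ to $\{0,\lambda_1,\dots,\lambda_M\}$ is bounded below. Near $f_\pm$ this follows from the Lipschitz bound, and elsewhere from $|\operatorname{Im}\Phi(w)|\ge\epsilon|\operatorname{Im}w|$. By the Lipschitz bound again, it remains true on a fixed thin annulus around $\mathcal C$.

Both functions $\Delta_S$ are therefore holomorphic and uniformly bounded on this annulus. By Proposition 1(b), they tend to zero at all rationals near $f_+$. Vitali's theorem shows that they tend to zero uniformly on $\mathcal C$, together with their derivatives. In particular,

$$\hat\kappa(\Phi(w))-\kappa(w)=w\,\Delta_{I/N}(w)\to0\tag{8}$$

uniformly on $\mathcal C$, together with its derivative.

It follows that $\hat\kappa(x_\pm)>0$. By (5), neither $x_-$ nor $x_+$ lies in any interval $[\mu_k,\lambda_k]$. Hence (7) also holds with $\mu_k$ in place of $\lambda_k$.

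### C. The Two Integrals

By (6),

$$\Lambda(z):=1-z\frac{\hat\kappa'(z)}{\hat\kappa(z)}=1+\sum_{r=1}^M\Big(\frac{\lambda_r}{z-\lambda_r}-\frac{\mu_r}{z-\mu_r}\Big).$$

The integral $\frac1{2\pi i}\oint_\Gamma\frac{dz}{(z-a)(z-b)}$ equals $1/(a-b)$ if only $a$ is enclosed, and vanishes if both points or neither are enclosed. Therefore $\theta_m(k)=\frac1{2\pi i}\oint_\Gamma\frac{\Lambda(z)}{z-\lambda_k}\,dz$, and

$$\frac{K_m}N\hat\gamma_m=\frac1{2\pi i}\oint_\Gamma\Lambda(z)\,dz,\qquad\hat\eta_m=\frac1{2\pi i}\oint_\Gamma s_1^H(z-\hat R)^{-1}s_2\,\Lambda(z)\,dz.$$

Substitute $z=\Phi(w)$. Since $|\kappa(w)|=|\Phi(w)/w|$ is bounded below on $\mathcal C$, (8) gives, uniformly on $\mathcal C$,

$$(\Lambda\circ\Phi)\,\Phi'=\Phi'-\Phi\,\frac{(\hat\kappa\circ\Phi)'}{\hat\kappa\circ\Phi}=\Phi'-w\kappa'+o(1)=\kappa+o(1).$$

Combining this with $\Delta_{s_2s_1^H}\to0$, we obtain

$$\hat\eta_m=\frac1{2\pi i}\oint_{\mathcal C}s_1^H(w-R)^{-1}s_2\,dw+o(1)=\eta_m+o(1),$$

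$$\frac{K_m}N\hat\gamma_m=\frac1{2\pi i}\oint_{\mathcal C}\kappa(w)\,dw+o(1)=\frac{K_m}N+o(1).$$

This proves the claim for $\hat\eta_m$. It also proves the claim for $\hat\gamma_m$ along any subsequence on which $K_m/N$ is bounded below.

### D. Small Multiplicities

It remains to treat $\hat\gamma_m$ when $K_m/N\to0$. Fix a small rational $\delta>0$. Without its $m$th term, $\Psi$ is convex on $[f_-,f_+]$, and hence at most $1-\epsilon$ there. The $m$th term tends to zero uniformly near $1\pm\delta$. So (∗) holds with $f_\pm=1\pm\delta$ and a smaller $\epsilon$, and Section IV-B applies to these points. Now $x_->0$. Write

$$\frac{\hat\kappa(x)}x=\frac1N\operatorname{tr}(x-U^HRU)^{-1}=g_0(x)-g_1(x),\qquad g_1(x)=\frac1N\sum_{k\in\mathcal K_m}\frac1{\lambda_k-x}.$$

The function $g_0$ collects the eigenvalues of $U^HRU$ outside $[x_-,x_+]$, so it decreases on this interval. Since $g_1(x_\pm)=O(K_m/N)$, (8) gives $g_0(x_\pm)\to1/(1\pm\delta)$.

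For $t>0$, the equation $g_1(x)=t$ has one root $\nu_k(t)$ immediately to the left of each $\lambda_k$, $k\in\mathcal K_m$, and this root increases with $t$. Clearing denominators and applying Vieta's formula yields

$$\sum_{k\in\mathcal K_m}(\lambda_k-\nu_k(t))=\frac{K_m}{Nt}.$$

For $k\in\mathcal K_m$ we have $g_1(\mu_k)=g_0(\mu_k)$, so $\nu_k(g_0(x_+))\le\mu_k\le\nu_k(g_0(x_-))$. Summing over $k$ gives

$$\frac1{g_0(x_-)}\le\hat\gamma_m\le\frac1{g_0(x_+)}.$$

Thus $\limsup|\hat\gamma_m-1|\le\delta$. Since $\delta$ is arbitrarily small, the proof is complete. ∎

## V. CONCLUSION

The consistency of Mestre's estimators has been derived from rank-one updates and elementary complex analysis, for arbitrary multiplicities. The limiting spectral distribution never appears, and exact separation is proved along the way. The splitting condition has two roles: it keeps the induction of Appendix I finite, and it makes the image of a circle a valid contour.

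## APPENDIX I
## PROOF OF PROPOSITION 1

Let $u_1,\dots,u_N$ be the columns of $U$, and put $\zeta_j(A)=u_j^HAu_j-\frac1N\operatorname{tr}A$.

**Lemma 1:** For each $M$, let $b>0$ be deterministic, and let $A_1,\dots,A_N$ be Hermitian matrices such that $A_j$ is a function of $u_1,\dots,u_{j-1}$. Almost surely, for all large $M$ and all $n\le N$:

(i) $|\zeta_n(A_n)|\le N^{-0.2}\|A_n\|$;

(ii) if $\|A_j\|_F\le b$ for all $j\le n$, then $\big|\sum_{j\le n}\zeta_j(A_j)\big|\le N^{-0.2}b$.

*Proof:* See Appendix II.

Write $\kappa=\kappa(f)$ and define

$$H_n=I-fR^{-1}+\sum_{j\le n}\Big(\frac{u_ju_j^H}\kappa-\frac IN\Big),\qquad0\le n\le N.$$

The two ends of this sequence satisfy

$$R^{1/2}H_0R^{1/2}=R-f,\qquad R^{1/2}H_NR^{1/2}=\kappa^{-1}(\hat R-\Phi(f)).\tag{9}$$

Let $Q_n=H_n^{-1}$ and $P_j=(H_{j-1}-I/N)^{-1}$, with the value $0$ if the inverse does not exist. Put

$$t_k(n)=\tfrac1N\operatorname{tr}Q_n^k,\qquad\rho(n)=t_1(n)+\kappa-1,\qquad p=30.$$

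Since $P_j$ depends only on $u_1,\dots,u_{j-1}$, we may assume that Lemma 1(i) holds for $P_j,P_j^2,P_j^3$, and that Lemma 1(ii) holds for $P_j^p,P_j^{p+1}$ with $b=N^{1.2}$. All constants $C$ and error terms below are uniform in $j$ and $n$.

### A. Proof of Part (a)

We show by induction on $n$ that, for large $M$, the matrix $H_n$ is invertible, has the inertia of $H_0$, and satisfies

$$|\rho(n)|\le N^{-0.1},\qquad t_2(n)\le2/\epsilon,\qquad t_p(n)\le N^{0.1}.\tag{10}$$

By (9) and Sylvester's law of inertia, the case $n=N$ gives (a). For $n=0$ we have $Q_0=R(R-f)^{-1}$, so $\rho(0)=0$, $t_2(0)=\Psi(f)\le1-\epsilon$, and $t_p(0)\le C$.

*One step.* Suppose the claim holds for all indices below $n$, and let $1\le j\le n$. Abbreviate $P=P_j$ and $u=u_j$. By (10), $\|Q_{j-1}\|\le N^{1.1/30}$. Subtracting $I/N$ from $H_{j-1}$ therefore preserves the inertia, and replaces each eigenvalue $q$ of the inverse by $q/(1-q/N)$. It follows that

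$$\|P\|\le N^{0.04},\qquad\tfrac1N\operatorname{tr}P=t_1(j-1)+O(N^{-1}),$$

$$\tfrac1N\operatorname{tr}P^k=(1+o(1))\,t_k(j-1)\quad(k=2,p).$$

Set $\alpha=(\kappa+u^HPu)^{-1}$. Lemma 1(i) gives

$$|\alpha-1|\le C\big(|\rho(j-1)|+N^{-0.16}\big)=O(N^{-0.1}),\qquad u^HP^2u=t_2(j-1)+o(1)\le C.\tag{11}$$

The ratio $\det(P^{-1}+suu^H/\kappa)/\det P^{-1}$ is affine in $s$. It equals $1$ at $s=0$ and $1/(\alpha\kappa)>0$ at $s=1$, so it has no zero in $[0,1]$. Thus $H_j=P^{-1}+uu^H/\kappa$ is invertible and has the inertia of $H_{j-1}$.

By the Sherman–Morrison formula and the definition of $P$,

$$Q_j=P-\alpha Puu^HP,\qquad Q_{j-1}=P(I+P/N)^{-1}.\tag{12}$$

Expand the traces of the $k$th powers, for $k\in\{1,2,p\}$. The second formula gives

$$\operatorname{tr}Q_{j-1}^k=\operatorname{tr}P^k-\tfrac kN\operatorname{tr}P^{k+1}+O(N^{-2}\operatorname{tr}|P|^{k+2}),$$

where the remainder is $O(N^{-0.8})$. Hence

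$$N\big(t_k(j)-t_k(j-1)\big)=-k\zeta_j(P^{k+1})+k(1-\alpha)u^HP^{k+1}u+W_k+O(N^{-0.8}),\tag{13}$$

where $W_k$ collects the terms of $\operatorname{tr}Q_j^k$ with at least two factors $\alpha Puu^HP$. We use (13) once for each bound in (10).

*The case $k=1$.* Here $W_1=0$. By (11) and Lemma 1(i),

$$N|\rho(j)-\rho(j-1)|\le C\big(|\rho(j-1)|+N^{-0.12}\big).$$

The discrete Gronwall inequality gives $|\rho(n)|\le CN^{-0.12}\le N^{-0.1}$.

*The case $k=2$.* The first two terms on the right of (13) are $O(N^{-0.08})$ and $O(N^{-0.06})$. Also $W_2=\alpha^2(u^HP^2u)^2=t_2(j-1)^2+o(1)$. So for large $M$, the numbers $y_j=t_2(j)+\epsilon/2$ satisfy

$$y_j\le y_{j-1}+\frac{y_{j-1}^2}N,\qquad\text{and hence}\qquad\frac1{y_j}\ge\frac1{y_{j-1}}-\frac1N.$$

Therefore $1/y_n\ge(1-\epsilon/2)^{-1}-1\ge\epsilon/2$, and $t_2(n)\le2/\epsilon$.

*The case $k=p$.* Each term of $W_p$ has the form $(-\alpha)^r\prod_{l=1}^ru^HP^{a_l+2}u$, with $r\ge2$, $a_l\ge0$, and $\sum_la_l=p-r$. The spectral measure of $P$ at the vector $Pu$ has mass $u^HP^2u\le C$. Hölder's inequality for this measure gives

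$$|u^HP^{a+2}u|\le C(1+u^HP^pu)^{a/(p-2)},\qquad0\le a\le p-2.$$

Thus $|W_p|\le C(1+u^HP^pu)$. The second term in (13) obeys the same bound, because $|1-\alpha|\,\|P\|\le1$. So, with one constant $C$ for all $j$,

$$N\big(t_p(j)-t_p(j-1)\big)\le-p\,\zeta_j(P_j^{p+1})+C\zeta_j(P_j^p)+C\big(1+2t_p(j-1)\big).$$

The Frobenius norms of $P_j^p$ and $P_j^{p+1}$ are at most $N^{0.04}\operatorname{tr}P_j^p\le N^{1.2}$. By Lemma 1(ii), the partial sums of the $\zeta_j$ terms are $O(N)$. Summing gives $t_p(l)\le C+\frac CN\sum_{j<l}t_p(j)$ for all $l\le n$. By Gronwall's inequality, $t_p(n)\le C\le N^{0.1}$.

This closes the induction and proves (a).

### B. Proof of Part (b)

By linearity we may take $S$ positive semidefinite with bounded trace. Put $T=R^{-1/2}SR^{-1/2}$ and $A_j=P_jTP_j\succeq0$. By (9), $\Delta_S(f)=-\operatorname{tr}T(Q_N-Q_0)$.

Part (a), applied to $R=I$ and a large fixed $f$, shows that almost surely $\|UU^H\|\le C$ for large $M$. Hence $P_j^{-1}=B_j-fR^{-1}$ with $\|B_j\|\le C$. This gives $fP_jR^{-1}P_j=P_jB_jP_j-P_j$, so

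$$\|A_j\|_F\le\operatorname{tr}A_j\le\|P_jR^{-1}P_j\|\operatorname{tr}S\le CN^{0.08}\le N^{0.09}.$$

By Lemma 1(ii), $|\sum_j\zeta_j(A_j)|\le N^{-0.11}$, and therefore $\sum_ju_j^HA_ju_j\le2N^{0.09}$. Finally, (11) and (12) give

$$\begin{aligned}\operatorname{tr}T(Q_j-Q_{j-1})&=-\alpha\,u_j^HA_ju_j+\tfrac1N\operatorname{tr}A_j(I+P_j/N)^{-1}\\&=-\zeta_j(A_j)+O(N^{-0.1})\big(u_j^HA_ju_j+\tfrac1N\operatorname{tr}A_j\big).\end{aligned}$$

Summing over $j$ yields $\Delta_S(f)=O(N^{-0.01})$. ∎

## APPENDIX II
## PROOF OF LEMMA 1

We use two classical inequalities. For martingale differences $D_j$ and $q\ge2$, Burkholder's inequality [18], combined with Minkowski's, gives

$$\Big\|\max_n\Big|\sum_{j\le n}D_j\Big|\Big\|_{L^q}^2\le C_q\sum_j\|D_j\|_{L^q}^2.\tag{14}$$

For independent centered real variables $Z_k$ and $t>0$, the Fuk–Nagaev inequality [19] gives, with an absolute constant $C$,

$$\mathbb P\Big(\Big|\sum_kZ_k\Big|>t\Big)\le\frac C{t^4}\sum_k\mathbb EZ_k^4+2\exp\Big(-\frac{t^2}{C\sum_k\mathbb EZ_k^2}\Big).\tag{15}$$

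Let $A$ be deterministic and Hermitian, and write $u_j=x/\sqrt N$. Then $N\zeta_j(A)=X+Y$, where

$$X=\sum_kA_{kk}(|x_k|^2-1),\qquad Y=2\operatorname{Re}\sum_k\bar x_k\sum_{l<k}A_{kl}x_l.$$

One application of (14) gives $\|X\|_{L^4}\le C\|A\|_F$. Applying it to the outer and then the inner sum gives $\|Y\|_{L^8}\le C\|A\|_F$.

(i) Suppose $\|A\|=1$, so that $\|A\|_F^2\le M$. By (15), $\mathbb P(|X|>N^{0.8}/2)\le CN^{-2.2}$. By Markov's inequality, $\mathbb P(|Y|>N^{0.8}/2)\le CN^{-2.4}$. Conditioning on the earlier columns and taking a union bound over $n$, we see that (i) fails with probability $O(N^{-1.2})$.

(ii) Replace $A_j$ by zero whenever $\|A_j\|_F>b$. The variables $\zeta_j(A_j)$ are then martingale differences with $L^4$ norm at most $Cb/N$. By (14), the largest modulus of their partial sums has $L^4$ norm at most $Cb/\sqrt N$. By Markov's inequality, (ii) fails with probability $O(N^{-1.2})$.

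Both bounds are summable over $M$, and the Borel–Cantelli lemma finishes the proof. ∎
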